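# Causal Discovery at a Near-Optimal Statistical Rate with Causal Graph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many scientific networks have far more variables than samples, and a few hub variables that influence much of the system. Divide-and-conquer causal discovery handles such networks by splitting the variables along a superstructure of candidate edges. Its known guarantees assume unlimited data and a superstructure containing every true edge. In this paper we determine how many samples partitioning costs, up to an arbitrarily small loss in the exponent. We study linear models on $p$ variables with independent random edge weights, bounded in-degree, bounded total upstream influence and unrestricted out-degree. For every $\varepsilon>0$ we give a polynomial-time divide-and-conquer algorithm whose expected number of structural errors from $n$ samples is
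$$O\Big(p\,\big(\sqrt{\log(sn)/n}+m/p\big)^{1-\varepsilon}\Big).$$
Here $s$ is the size of the largest subproblem and $m$ is the number of true edges missing from the superstructure. Strong faithfulness is not assumed. We prove that every estimator, partitioned or not, can be forced to make $\Omega(p/\sqrt n)$ errors. Thus neither partitioning nor hubs change the optimal exponent.

## 1 Introduction

Causal discovery estimates a Directed Acyclic Graph (DAG), up to its Markov Equivalence Class (MEC), from observational data (Spirtes et al., 2000). On large problems it is attractive to learn small pieces of the graph in parallel and then merge them.

Shah et al. (2024) gave this strategy a consistency guarantee. They partition a superstructure, enlarge each part by its neighbors, learn a graph on each enlarged part, and screen out the edges on which the parts disagree. With infinite data and a perfect superstructure, this recovers the MEC. They leave open how partitioning affects sample efficiency, and what happens when the superstructure omits true edges.

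Both questions are hardest on networks with hubs. A hub with $k$ neighbors has about $k^d$ candidate parent sets of size $d$. With finite data, some of these sets will appear to separate adjacent variables by accident. The standard remedy is to assume such accidents away through strong faithfulness, but that assumption typically fails in large graphs (Uhler et al., 2013).

We replace screening with a ***capacity-limited merge***. Variables of low degree learn their own surroundings and report them to their neighbors. A hub subtracts the reported structure from its row of the precision matrix, which leaves a problem of constant size. Each variable may report to only $d$ neighbors in a round, and this limits the spread of mistakes.

We make three contributions. **(A)** We prove a finite-sample error bound for divide-and-conquer causal discovery that is uniform over out-degrees and allows an imperfect, even data-dependent, superstructure. **(B)** We prove that no estimator, partitioned or not, can beat the exponent $1/2$. **(C)** We show that on networks with two hubs, screening by independence tests can lose a constant fraction of the edges until $n$ is of order $p^2$.

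## 2 Related Work

High-dimensional guarantees for the PC algorithm and for greedy equivalence search assume lower bounds on nonzero partial correlations (Kalisch & Bühlmann, 2007; Nandy et al., 2018). Penalized likelihood uses a related condition on edge weights (van de Geer & Bühlmann, 2013). Sondhi & Shojaie (2019) treat hubs under local separation, bounded spectrum and a weakened form of strong faithfulness. Ghoshal & Honorio (2017) use equal noise variances. Uhler et al. (2013) and Lin et al. (2014) draw the weights at random and ask how often strong faithfulness fails. We use that model of randomness, in the spirit of smoothed analysis (Spielman & Teng, 2004), and ask how many errors the failures force.

Divide-and-conquer methods include those of Xie & Geng (2008), Gu & Zhou (2020) and Shah et al. (2024). Li et al. (2026) extend recursive decomposition to latent variables. Sun et al. (2026) bound the error of a voting merge, taking the local votes to be independent and of given accuracy. Our bound covers both local learning and merging. To our knowledge, the rate is new even for estimators that do not partition.

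Several of our tools are borrowed. We represent an MEC by its characteristic imset and use the associated Möbius inversion (Studený et al., 2010; Hemmecke et al., 2012). Choosing the smallest structure that fits goes back at least to Raskutti & Uhler (2018). Recursive removal of variables appears in Mokhtarian et al. (2021), and removal of low-degree vertices in rounds appears in Barenboim & Elkin (2010).

## 3 Background

### 3.1 Causal Discovery

Let $G^*=(V,E^*)$ be a DAG on $p\ge2$ vertices. Write $\mathrm{Pa}(v)$ for the parents of $v$, and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$. A subscript indicates a graph other than $G^*$. We observe $n\ge2$ independent samples from
$$X_v=\sum_{u\in \mathrm{Pa}(v)}\beta_{uv}X_u+\xi_v. \tag{1}$$
The noises $\xi_v$ are independent and centered, with unknown variances $\sigma_v^2$.

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $G^*$, $G$ | True DAG and undirected superstructure |
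| $\Sigma$, $\hat\Sigma$, $\Sigma_W$ | Covariance, sample covariance, and principal submatrix of $\Sigma$ on $W$ |
| $e_w$ | Coordinate vector of $w$ |
| $\mathcal C^*$, $\mathcal C^*_w$ | Headed sets of $G^*$, and those containing $w$ |
| $S_w$, $s$ | Vertices within distance two of $w$ in $G$, and the largest size of such a set |
| $m$ | Number of edges of $G^*$ absent from $G$ |
| $\psi(t)$ | $t\log(e/t)$ for $0<t\le1$, and $1$ for $t>1$ |

### 3.2 Comparing Markov Equivalence Classes

**Definition 3.1 (Headed set).** A set $U$ is *headed* in a DAG if $v\in U\subseteq \mathrm{Fa}(v)$ for some $v$. By acyclicity this $v$ is unique. We call it the *head* of $U$.

The indicator of $\mathcal C^*$ is the characteristic imset. Two DAGs are Markov equivalent exactly when they have the same headed sets (Studený et al., 2010). The headed pairs are the adjacencies. An unshielded collider is a headed triple with a nonadjacent pair.

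We measure the error of an estimate $\hat{\mathcal C}$ by $|\hat{\mathcal C}\triangle\mathcal C^*|$. This is at least the Hamming distance between the skeletons, and it is zero only when the MEC is recovered. Section 6 shows that the count of wrong unshielded colliders cannot be controlled in high dimensions by any method.

### 3.3 Causal Discovery with Random Edge Weights

**Assumption 1.** The DAG $G^*$ is fixed and has in-degree at most $d$, where $d\ge1$. The weights are drawn once, independently of each other and of the noises. Each has a density bounded by $\phi$.

**Assumption 2.** For every $v$ we have $\sigma_v^2\ge1$ and $\mathbb E e^{t\xi_v}\le e^{Rt^2/2}$ for all real $t$. Almost surely,
$$\sum_{\pi}\ \prod_{e\in\pi}|\beta_e|\le R,$$
where $\pi$ ranges over the directed paths ending at $v$, including the trivial path.

The path condition holds, for a suitable $R$, when the depth and the weights are bounded. It holds at any depth when $\sum_u|\beta_{uv}|\le 1-1/R$ for all $v$. Neither assumption restricts the out-degrees or the condition number of $\Sigma$. Both are preserved when edges are deleted, and they imply $\mathrm{Var}(X_v)\le R^3$.

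Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$, $R$, $\phi$ and a fixed $\varepsilon\in(0,1)$. The assumptions enter mainly through two lemmas, proved in Appendix A.1.

**Lemma 1.** *If $z$ is supported on $S$, then $\|z\|_1^2\le R^2|S|\,z^\top\Sigma z$. Consequently $\|z\|_1\le R^2|S|\max_{u\in S}|(\Sigma z)_u|$.*

In particular, $\Sigma_W$ and $\Sigma_W^{-1}$ are bounded whenever $|W|$ is bounded.

**Lemma 2.** *Fix a set $W$, a vertex $c\in W$, and distinct $x,z\in W\cap\mathrm{Fa}(c)$. Condition on the weights of all edges that do not point into $c$. Then for every real $a$ and every $t>0$,*
$$\Pr\big(|\Sigma_W^{-1}[x,z]-a|\le t\big)\le C\psi(t).$$

### 3.4 Partitioning with an Imperfect Superstructure

Let $G$ be any undirected graph on $V$, and take any disjoint partition of $V$. The *causal expansion* of Shah et al. (2024) adds to each part its neighbors in $G$. We apply it twice, so the subset that owns $w$ contains $S_w$.

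All computation for $w$ uses only the data columns in $S_w$. The subsets exchange lists of small vertex sets and never exchange data. Taking $G$ complete gives the problem with no superstructure.

## 4 Guarantees with Finite Data

Our main theorem bounds the error of Algorithm 2, which is described in Section 5. Expectations are over the weights and the data.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Under Assumptions 1 and 2, Algorithm 2 runs in polynomial time and $O(\log p)$ rounds. Its output $\hat{\mathcal C}$ has the following properties.*

**(i)** *For every fixed superstructure $G$,*
$$\mathbb E\,|\hat{\mathcal C}\triangle\mathcal C^*|\le C\,p\left(\sqrt{\frac{\log(sn)}{n}}+\frac mp\right)^{1-\varepsilon}.$$

**(ii)** *If $G$ depends arbitrarily on the weights and the data, and the algorithm is run with $s=p$, the same bound holds with $\mathbb E m$ in place of $m$.*

**(iii)** *If $m=0$, then $\hat{\mathcal C}=\mathcal C^*$ with probability at least $1-Cp\log^{5/2}(pn)/\sqrt n$.*

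For a perfect superstructure of bounded degree, the number of samples needed for a given error per variable does not depend on $p$. Without a superstructure, the bound changes only by a factor of order at most $\sqrt{\log p}$. Missing edges cause a nearly proportional error, wherever they are located.

The exponent cannot be improved beyond $1/2$, whichever superstructure is supplied.

**Theorem 2.** *Let $G$ be any graph without isolated vertices. There is a distribution over DAGs contained in $G$, with in-degree at most one, weights uniform on $[-1,1]$ and standard Gaussian noise, for which every estimator*

- *makes at least $p/(28\sqrt n)$ adjacency errors in expectation, and*
- *recovers the skeleton with probability at most $4/n+\exp(-p/(28\sqrt n))$.*

These models satisfy our assumptions with $d=1$, $R=2$ and $\phi=1/2$. The second statement shows that part (iii) of Theorem 1 is optimal up to logarithmic factors. Both theorems are proved in Appendix A.3.

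## 5 An Algorithm for Causal Discovery with a Capacity-Limited Merge

We first describe the hypotheses that one vertex considers, then the local learner, and then the merge.

### 5.1 Local Hypotheses

**Definition 5.1 (Star).** A *star at $w$* is a DAG $H$ in which $w$ has no parents, and every vertex that has a parent has $w$ as a parent. Vertices with parents are *children*. The remaining vertices other than $w$ are *sources*. We write $\mathcal C(H)$ for the headed sets of $H$ that contain $w$.

The *true star* $T$ has vertex set $\bigcup\mathcal C^*_w$. The children of $w$ in $G^*$ keep their parents. The parents $u_1,\dots,u_k$ of $w$ in $G^*$ become children, with $\mathrm{Pa}_T(u_i)=\{w,u_1,\dots,u_{i-1}\}$. Then $\mathcal C(T)=\mathcal C^*_w$.

A star can be rebuilt from its sets by removing sinks, as in Dor & Tarsi (1992). Given a family $\mathcal C$ of sets containing $w$, the procedure `Build` looks for a vertex $c\ne w$ and a set $F\supseteq\{w,c\}$ such that the members containing $c$ are exactly the sets between $\{w,c\}$ and $F$. It takes the first such $c$, sets $\mathrm{Fa}_H(c)=F$, deletes those members, and repeats. It succeeds if only $\{w\}$ remains.

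**Lemma 3.** *`Build` succeeds exactly when $\mathcal C=\mathcal C(H)$ for some star $H$, and it then returns such a star.*

For a function $f$ on sets containing $w$, put
$$f^\sharp(U)=\sum_{W:\ w\in W\subseteq U}(-1)^{|U\setminus W|}f(W).$$
Möbius inversion gives $\sum_{w\in U\subseteq F}f^\sharp(U)=f(F)$. Hence, for each child $c$ of a star $H$,
$$\sum_{U\in\mathcal C(H)\text{ with head }c}f^\sharp(U)=f(\mathrm{Fa}_H(c))-f(\mathrm{Pa}_H(c)). \tag{2}$$

Let $\kappa(W)=\Sigma_W^{-1}e_w$, padded with zeros, and define $j_U=\kappa^\sharp(U)$. Let $r^H_c$ be the residual of the linear regression of $X_c$ on its parents in $H$. Let $b_c$ be the coefficient of $X_w$ in that regression. Block inversion and (2) give
$$Y^H_c:=\sum_{U\in\mathcal C(H)\text{ with head }c}j_U^\top X=-\frac{b_c\,r^H_c}{\mathrm{Var}(r^H_c)}. \tag{3}$$
In $T$, the terms for $\{w\}$ and for $u_1,\dots,u_k$ telescope to $\kappa(\mathrm{Fa}(w))^\top X=\xi_w/\sigma_w^2$. Therefore
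$$Y:=\sum_{U\in\mathcal C^*_w}j_U^\top X=\frac{\xi_w}{\sigma_w^2}-\sum_{c:\,w\to c}\frac{\beta_{wc}\xi_c}{\sigma_c^2}=(\Sigma^{-1}e_w)^\top X. \tag{4}$$
So row $w$ of the precision matrix is a sum over headed sets. The term $j_U$ depends only on $\Sigma_U$. A known set can therefore be subtracted without knowing its head.

### 5.2 The Local Learner

Set
$$g=\lceil(2d+1)^{2/\varepsilon}\rceil,\qquad L=(d+1)dg,\qquad \lambda=K_0\sqrt{\log(sn)/n}.$$
The constants $K_0,K_1,K_2,K_3$ are chosen sufficiently large, in that order, in terms of $d$, $R$ and $\varepsilon$.

Hats denote quantities computed from $\hat\Sigma$ on $S_w$. In particular, $\hat\gamma(c,z)$ is the plug-in estimate of $\mathrm{Cov}(r^H_c,X_z)$. The learner stays silent if a quantity it needs is undefined.

> **Algorithm 1:** `Local`$(w,\mathcal L)$
>
> **Input:** a vertex $w$, a list $\mathcal L$ of sets containing $w$, and the data on $S_w$.
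> **Result:** a family of sets, or silence.
>
> 1. Set $\tau=(1+|\mathcal L|)\lambda$ and $b=e_w-\hat\Sigma\sum_{U\in\mathcal L}\hat j_U$.
> 2. Search for $y\in\mathbb R^{S_w}$ with at most $L-1$ nonzero coordinates other than $w$, such that $\|y\|_1\le K_1$ and $\|\hat\Sigma y-b\|_\infty\le K_1\tau$. If there is none, stay silent.
> 3. Set $N=\{w\}\cup\{x:|y_x|>K_2\tau\}$.
> 4. For each family $\mathcal A$ of subsets of $N$ that contain $w$ and have size at most $d+1$, test $\mathcal C=\mathcal L\cup\mathcal A$ as follows.
>    - (a) Require $\|\sum_{U\in\mathcal A}\hat j_U-y\|_1\le K_3\tau$.
>    - (b) Require that `Build`$(\mathcal C)$ returns a star $H$. Take its vertex set to be $N\cup\bigcup\mathcal L$.
>    - (c) Order the vertices of $H$, starting with $w$. Append a child whose parents have all been placed whenever one exists. Otherwise append the unplaced source $x$ that minimizes the maximum of $|\hat\gamma(c,x)|$ over unplaced children $c$.
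>    - (d) Require $|\hat\gamma(c,z)|\le K_3\lambda$ for every child $c$ and every $z$ placed before $c$.
> 5. Return a passing family of smallest size. If none passes, stay silent.

Suppose that the vertices of a set $Q\subseteq V\setminus\{w\}$ have reported correctly to $w$. The resulting list and the unexplained vertices are
$$\mathcal L(w,Q)=\{U\in\mathcal C^*_w:U\cap Q\neq\emptyset\},\qquad M(w,Q)=\bigcup\{U\in\mathcal C^*_w:U\cap Q=\emptyset\}.$$

**Lemma 4.** *Fix $w$ and $Q$, and let $\tau=(1+|\mathcal L(w,Q)|)\lambda$. There is an exceptional event, determined by the weights alone and of probability at most $C\psi(\tau)$, outside which the following holds. Suppose that $S_w\supseteq\bigcup\mathcal C^*_w$ and that $\hat\Sigma$ is entrywise within $\lambda$ of $\Sigma$ on $S_w$. Then `Local`$(w,\mathcal L(w,Q))$ returns $\mathcal C^*_w$ if $|M(w,Q)|\le L$, and stays silent otherwise.*

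The failure probability is linear in the degree of $w$. Since the degrees sum to at most $2dp$, hubs add nothing to the order of the total.

The main difficulty in the proof is that a source of the star may be a descendant of $w$. It then need not have any small separating set from $w$. We show that a wrong hypothesis can pass only if Lemma 2 detects a coincidence, either in the true model or in a model with some edges out of $w$ deleted. We also show that only boundedly many such models need to be considered.

### 5.3 The Merge

Each vertex announces a family at most once. A vertex $y$ that has announced $\mathcal C_y$ *offers* the pairs in $\mathcal C_y$.

**Definition 5.2 (Greedy basis).** A set of pairs is *assignable* if each pair can be assigned to a vertex offering it, with at most $d$ pairs per vertex. Scan all pairs in a fixed order, and keep each pair that leaves the kept set assignable. The result is the *greedy basis*.

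**Lemma 5.** *The greedy basis $B$ is an assignable set of maximum size. If the offers of a set $F$ of vertices are withdrawn, the new greedy basis $B_0$ satisfies $B_0\subseteq B$ and $|B\setminus B_0|\le d|F|$.*

> **Algorithm 2:** `Discover`$(V,X,G)$
>
> **Input:** variables $V$, observations $X$, and a superstructure $G$.
> **Result:** an estimate $\hat{\mathcal C}$ of $\mathcal C^*$.
>
> 1. Start with every vertex silent.
> 2. Repeat for $r_{\max}=\lfloor\log_g p\rfloor+1$ rounds:
>    - (a) Compute the greedy basis $B$ of the current offers.
>    - (b) For each silent $w$, set $\mathcal L_w=\bigcup_{y:\{y,w\}\in B}\{U\in\mathcal C_y:w\in U\}$.
>    - (c) In parallel, each silent $w$ runs `Local`$(w,\mathcal L_w)$ and announces the result, if any, as $\mathcal C_w$.
> 3. Return the union of the announced families.

In an error-free run, each round divides the number of silent vertices by at least $g$. By Lemma 5, a round multiplies the number of existing mistakes by at most $2d+1$, regardless of $g$. Taking $g$ large gives the exponent $1-\varepsilon$. Lemmas 3–5 are proved in Appendix A.2, and the running time is discussed in Appendix B.

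## 6 Results on Networks with Two Hubs

Two hubs already explain our choices of merge and of error measure. The proofs are in Appendix A.4.

**Proposition 1.** *Let $G^*$ consist of two nonadjacent vertices and $p-2$ common children, with weights uniform on $[-1,1]$ and standard Gaussian noise. Consider any procedure that discards a pair whenever its sample partial correlation given some single variable is at most $n^{-1/2}$ in absolute value. If $n$ exceeds an absolute constant and $n\le p^2$, the procedure misses $\Omega(p)$ edges in expectation.*

Tests at the usual significance levels accept independence at this threshold. Here the causal expansion of a hub's part contains all the children, and screening drops an edge as soon as one subset drops it. So screening with a learner that tries all these tests loses a constant fraction of the edges even at $n=p^2$. Algorithm 2 loses a vanishing fraction as soon as $n/\log p\to\infty$.

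**Proposition 2.** *There are absolute constants $R$ and $\phi$ such that the following holds for $d=2$, $p\ge4$ and $n\le p^2$. Every estimator of the set of unshielded colliders makes $\Omega(p)$ errors in expectation on some Gaussian model satisfying Assumptions 1 and 2.*

The reason is that one undecidable adjacency between hubs determines whether all their common children are shielded. The distance $|\hat{\mathcal C}\triangle\mathcal C^*|$ charges only a constant for that mistake.

## 7 Conclusions & Future Directions

For linear models with random weights, divide-and-conquer causal discovery attains the optimal error exponent up to an arbitrarily small loss. This holds with arbitrary hubs, and the error grows almost linearly with the fraction of edges missing from the superstructure.

The result has limitations. It is an average over weights, and it assumes causal sufficiency and known bounds $d$ and $R$. The constants grow rapidly with $d$ and $1/\varepsilon$, and we make no claim about practical performance. When the output is not exact, it need not be the family of headed sets of a DAG. It remains open whether the loss of $\varepsilon$ can be reduced to a logarithmic factor, and whether a single round can attain the same rate.

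# Appendix

## A Deferred Proofs

### A.1 Deferred Proofs from Section 3

**Proof of Lemma 1.** Write $z^\top X=\sum_u\theta_u\xi_u$. Let $t_{uv}$ be the sum of the weight products over nontrivial directed paths from $u$ to $v$ with no interior vertex in $S$. Splitting each path at its first vertex in $S$ after $u$ gives
$$\theta_u=z_u+\sum_{v\in S}t_{uv}\theta_v.$$
By Assumption 2, $1+\sum_u|t_{uv}|\le R$. Therefore
$$\|z\|_1\le R\sum_{v\in S}|\theta_v|\le R\sqrt{|S|\,z^\top\Sigma z},$$
where the last step uses $\sigma_v^2\ge1$. The second claim follows from $z^\top\Sigma z\le\|z\|_1\max_{u\in S}|(\Sigma z)_u|$. ∎

**Proof of Lemma 2.** Put $\alpha=e_c-\sum_u\beta_{uc}e_u$. Then $\Sigma^{-1}=\Theta+\alpha\alpha^\top/\sigma_c^2$, where $\Theta$ does not depend on the weights into $c$.

Let $O=V\setminus W$. Since $c\notin O$, the block $\Theta_{OO}$ is also a block of the precision matrix of the model with the edges into $c$ deleted. Its inverse is a partial covariance matrix in that model, so its entries are at most $R^3$ in absolute value.

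The quadratic form of $\Sigma_W^{-1}$ is obtained by minimizing that of $\Sigma^{-1}$ over the coordinates in $O$. Put $\Gamma=-\Theta_{OO}^{-1}\Theta_{OW}$. Completing the square gives
$$\Sigma_W^{-1}=\big(\Theta_{WW}+\Theta_{WO}\Gamma\big)+\frac{\tilde\alpha\tilde\alpha^\top}{q},$$
where
$$\tilde\alpha=\alpha_W+\Gamma^\top\alpha_O,\qquad q=\sigma_c^2+\alpha_O^\top\Theta_{OO}^{-1}\alpha_O\le C.$$
The first summand is fixed by the conditioning.

By symmetry assume $x\ne c$. The weight $\beta_{xc}$ enters $\tilde\alpha_x$ with coefficient $-1$, and enters neither $\tilde\alpha_z$ nor $q$. Given all other weights, the probability in question is therefore at most $\min(1,Ct/|\tilde\alpha_z|)$.

Next, $\Pr(|\tilde\alpha_z|\le u)\le Cu$ for all $u>0$. If $z\neq c$, this follows by conditioning on everything except $\beta_{zc}$. If $z=c$, then
$$\tilde\alpha_c=1-\sum_{v\in O\cap\mathrm{Pa}(c)}\Gamma_{vc}\beta_{vc}.$$
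If every coefficient in this sum has $|\Gamma_{vc}|\le1/(2R)$, then $|\tilde\alpha_c|\ge1/2$. Otherwise $\tilde\alpha_c$ has density at most $2R\phi$.

The probability is thus at most $\int_0^1\min(1,Ct/u)\,du\le C\psi(t)$. ∎

### A.2 Deferred Proofs from Section 5

**Proof of Lemma 3.** Suppose `Build` succeeds. The parents of each vertex are among the vertices not yet removed, so the result is a star. The sets with head $c$ are exactly those deleted with $c$.

Conversely, suppose $\mathcal C=\mathcal C(H)$. If $H$ has children, its topologically last child qualifies for removal. Whichever vertex $c$ is removed, the remaining family is $\mathcal C(H-c)$, and $H-c$ is a star. Induction completes the proof. ∎

**Proof of Lemma 5.** Form a matrix with one column per pair and $d$ rows per vertex. Put a distinct indeterminate wherever the row's vertex offers the column's pair, and zero elsewhere. By the determinant expansion, a set of columns is linearly independent exactly when it is assignable (Edmonds, 1967).

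So $B$ consists of the columns not spanned by earlier columns, and $|B|$ is the rank. Deleting $d|F|$ rows preserves every linear dependence among columns and lowers the rank by at most $d|F|$. ∎

Lemma 4 needs three auxiliary lemmas. Call a vertex set $P\ni w$ *closed* in a star if each child lies in $P$ exactly when all its parents do. Every set of sources extends to a unique closed set with those sources. This closed set is the largest ancestral set with those sources. Whenever step 4(c) appends a source, the set already placed is closed.

**Lemma 6.** *Let $H$ and $H'$ be stars at $w$ on the same vertex set. Let $v$ be a child such that $\mathcal C(H)$ and $\mathcal C(H')$ have the same members containing $v$. If $P$ is closed in $H$ and $v\in P$, then $\mathrm{Pa}_{H'}(v)\subseteq P$.*

*Proof.* Every set considered below contains $w$ and $v$, so it is headed in both stars or in neither. Since $\mathrm{Pa}_H(v)\subseteq P$, we have
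$$z\notin P\text{ and }\{w,v,z\}\text{ headed}\ \Longrightarrow\ v\to z\text{ in }H. \tag{5}$$

Suppose that $v$ has an $H'$-parent outside $P$. Every child outside $P$ has an $H$-parent outside $P$. So $H$ has a directed path $z_0\to\dots\to z_k$ outside $P$ that starts at a source and ends at an $H'$-parent of $v$. Take a shortest such path.

We show by downward induction on $i$ that $\{w,v,z_i\}$ is headed, and that for $i<k$ the set $U_i=\{w,v,z_i,z_{i+1}\}$ has $H'$-head $z_i$. The case $i=k$ is immediate.

Let $i<k$. By induction and (5), $v\to z_{i+1}$ in $H$, so $U_i$ is headed. We rule out the other candidates for its $H'$-head.

- It is not $w$, which has no parents.
- It is not $v$, since $z_i$ would then end a shorter path.
- If $i+1=k$, it is not $z_{i+1}$, since $z_k\to v$ in $H'$.
- If $i+1<k$ and the head were $z_{i+1}$, then $z_{i+1}$ would head both $U_i$ and $U_{i+1}$ in $H'$. Their union would be headed. Its $H$-head must be $z_{i+2}$, so $z_i\to z_{i+2}$ in $H$, which shortens the path.

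So the head is $z_i$, and $\{w,v,z_i\}$ is headed. At $i=0$, (5) gives the source $z_0$ a parent, a contradiction. ∎

In the next two lemmas we assume the conditions on $S_w$ and $\hat\Sigma$ from Lemma 4, and that $\tau$ is below a small constant. By Lemma 1, regression coefficients on sets of bounded size are then bounded. These coefficients, the vectors $j_U$ and the covariances $\mathrm{Cov}(r^H_c,X_z)$ are all estimated within $O(\lambda)$.

**Lemma 7.** *Every star $H$ on $\bigcup\mathcal C^*_w$ with $\mathcal C(H)=\mathcal C^*_w$ passes step 4(d).*

*Proof.* The stars $H$ and $T$ have the same children and sources. By Lemma 6, a set closed in either is ancestral in the other. Hence they have the same closed sets.

Apply (2) with $f(W)$ the orthogonal projection onto the span of $X_W$, using covariance as the inner product. Write $\Pi[r]$ for the projection onto a single variable $r$. For a closed set $P$, summing $f^\sharp(U)$ over the members $U\not\subseteq P$ gives
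$$\sum_{c\notin P}\Pi[r^H_c]=\sum_{c\notin P}\Pi[r^T_c], \tag{6}$$
where $c$ ranges over children. Summing over all members gives
$$\Pi[X_w]+\sum_c\Pi[r^H_c]=\Pi[X_w]+\sum_c\Pi[r^T_c].$$
The variables on the right are mutually orthogonal, so the sum is an orthogonal projection. A sum of rank-one projections has norm at most one only if their ranges are mutually orthogonal. So $X_w$ and the $r^H_c$ are mutually orthogonal, and they span the same space $\mathcal E$ as $X_w$ and the $r_c^T$.

Consider a moment when step 4(c) appends a source, and let $P$ be the placed set. Let $x_0$ be the unplaced source that comes first in a topological order of $G^*$. Every closed set contains $\mathrm{Fa}(w)$. So each child $c\notin P$ is a child of $w$ in $G^*$, has $r^T_c=\xi_c$, and descends in $G^*$ from an unplaced source. Hence $\xi_c$ is uncorrelated with $X_{x_0}$. By (6), so is every $r^H_c$ with $c\notin P$.

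Step 4(c) picks a source whose score is no larger than that of $x_0$. It follows that
$$|\mathrm{Cov}(r^H_c,X_x)|\le C\lambda\quad\text{for every source $x$ placed before $c$}. \tag{7}$$

Now let $z$ be any vertex placed before $c$. There is a unique decomposition $X_z=\sum_xt_xX_x+Z$, with $x$ ranging over sources and $Z\in\mathcal E$. Expanding along $H$ shows that only sources and residuals placed no later than $z$ occur. In particular $Z$ is orthogonal to $r^H_c$. Expanding along $T$ shows that $t_x$ is a sum of weight products over some directed paths of $G^*$ from $x$ to $z$. Thus $\sum_x|t_x|\le R$.

By (7), $|\mathrm{Cov}(r^H_c,X_z)|\le C\lambda$. The constant does not depend on $K_3$, so the test passes when $K_3$ is large. ∎

**Lemma 8.** *Suppose that $M=M(w,Q)$ has size at most $L$. Fix a star $H$ on $\bigcup\mathcal C^*_w$ of in-degree at most $d$. Assume that $\mathcal C(H)\not\supseteq\mathcal C^*_w$, and that every set in $\mathcal C(H)\triangle\mathcal C^*_w$ is contained in $M$. Outside an event of the weights of probability at most $C\psi(\tau)$, the star $H$ cannot both pass step 4(d) and satisfy*
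$$\Big\|\sum_{U\in\mathcal C(H)}j_U-\sum_{U\in\mathcal C^*_w}j_U\Big\|_1=O(\tau). \tag{8}$$

*Proof.* Suppose that $H$ does both. Then $\mathrm{Cov}(r^H_c,X_z)=O(\lambda)$ whenever $z$ precedes a child $c$. Fix $U_0\in\mathcal C^*_w\setminus\mathcal C(H)$, so that $U_0\subseteq M$. Let $x\neq w$ be the last vertex of $U_0$ in the order from step 4(c).

That order depends on the data. We show that it always forces one of boundedly many fixed events, each controlled by Lemma 2.

**Case 1: $x$ is a child in $H$.** Since $U_0\notin\mathcal C(H)$, there is a vertex $z\in U_0\setminus\mathrm{Fa}_H(x)$. Let $W=\mathrm{Fa}_H(x)\cup U_0$, and let $a$ be the coefficient vector of $r^H_x$. All of $W\setminus\{x\}$ precedes $x$, so
$$\Sigma_Wa=\mathrm{Var}(r^H_x)\,e_x+O(\lambda).$$
We have $a_z=0$, and $\mathrm{Var}(r^H_x)$ is bounded below. Hence $\Sigma_W^{-1}[z,x]=O(\lambda)$.

Lemma 2 applies with $c$ the head of $U_0$ in $G^*$. There are at most $(d+1)^2$ choices of $(x,z)$, and each determines $W$.

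**Case 2: $x$ is a source in $H$.** Let $P$ be the set of vertices preceding $x$, which is closed in $H$. Define
$$M'=M\cup\mathrm{Fa}(w),\qquad D=\bigcup_{v\in M'}\mathrm{Fa}_T(v),\qquad W=(D\cap P)\cup\{x\}.$$
The set $D$ is fixed and has bounded size, and $U_0\subseteq W\subseteq D$.

For a random variable $Z$, let $h(Z)$ be the coefficient of $X_x$ in its linear regression on $X_W$. By Lemma 1,
$$|h(Z)|\le C\max_{z\in W}|\mathrm{Cov}(Z,X_z)|.$$
Every child $c\notin P$ of $H$ comes after all of $W$. So (3) gives
$$h(Y^H_c)=O(\lambda)\qquad(c\notin P). \tag{9}$$
The star $H$ has at most $|\mathcal L(w,Q)|+L$ children, so any sum of these terms is $O(\tau)$. Together with (8), this yields
$$h(Y)=\sum_{U\in\mathcal C(H),\ U\subseteq P}h(j_U^\top X)+O(\tau). \tag{10}$$

Call a child of $T$ *ordinary* if it lies outside $M'$. An ordinary vertex belongs to the same members of $\mathcal C(H)$ and $\mathcal C(T)$. It is a child of $w$ in both $H$ and $G^*$.

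Sets $U\subseteq D\cap P$ have $h(j_U^\top X)=0$. A set not contained in $D$ belongs to both families or to neither, and if it belongs to both, its $T$-head is ordinary. By Lemma 6, a set with ordinary $T$-head $v$ lies in $P$ exactly when $v\in P$. So (10) becomes
$$h\Big(Y-\sum_{v\in P\text{ ordinary}}Y^T_v\Big)=O(\tau). \tag{11}$$

The index set in (11) could take many values. We now replace it by one that takes boundedly many.

Link two ordinary vertices if some set has one as its $T$-head and the other as its $H$-head. No link crosses the boundary of $P$. Indeed, if either head lies in $P$ then the whole set does, by closedness or by Lemma 6. So each connected component of the link graph lies inside $P$ or outside it.

Call a component *open* if some set has one of its two heads in the component and the other in $M'$. An open component contains a $T$-parent or an $H$-parent of a vertex of $M'$. So there are at most $2d|M'|$ open components.

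For any other component, the sets with $T$-head in it are exactly the sets with $H$-head in it. The sums of $Y^T_v$ and of $Y^H_v$ over such a component are therefore equal. By (9), all non-open components outside $P$ can be added to the sum in (11) at a total cost of $O(\tau)$. We obtain
$$h(Y')=O(\tau),\qquad\text{where }\ Y'=Y-\sum_{v\in I}Y^T_v. \tag{12}$$
Here $I$ is the union of all non-open components and some open ones. The link graph depends only on $H$ and $T$, so $I$ takes at most $2^{2d|M'|}$ fixed values.

Finally, delete from $G^*$ the edges $w\to v$ with $v\in I$. Keep all other weights and the same noises, and let $X'$ and $\Sigma'$ be the resulting variables and covariance. For $v\in I$ we have $Y^T_v=-\beta_{wv}\xi_v/\sigma_v^2$. So (4), applied to the new model, gives $Y'=(\Sigma'^{-1}e_w)^\top X'$. The regression of $Y'$ on $X'_W$ therefore has coefficient vector $(\Sigma'_W)^{-1}e_w$.

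By (1), $X'_w=X_w$ and each $X_z-X'_z$ is a multiple of $X_w$. Thus $X_W$ and $X'_W$ have the same span, and the coefficient at $x\neq w$ is the same in both bases. So (12) says that
$$(\Sigma'_W)^{-1}[x,w]=O(\tau).$$

The set $U_0$ is disjoint from $I$, so it is still headed after the deletion. Lemma 2 applies to the new model, with $c$ the head of $U_0$. A union bound over $(x,W,I)$ completes the proof. ∎

**Proof of Lemma 4.** We may assume that $\tau$ is below a small constant, since otherwise the probability bound is vacuous. Write $\mathcal L=\mathcal L(w,Q)$ and $M=M(w,Q)$, and set
$$y^*=\sum_{U\in\mathcal C^*_w\setminus\mathcal L}j_U.$$
This vector is supported on $M$. By (4), $b=\Sigma y^*+O(\tau)$ in each coordinate of $S_w$. So any $y$ accepted in step 2 satisfies $\Sigma(y-y^*)=O(\tau)$ on $S_w$. Lemma 1 gives
$$\|y-y^*\|_1\le C(L+|M|)\tau. \tag{13}$$

We next show that for each $x\in M\setminus\{w\}$,
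$$\Pr(|y^*_x|\le t)\le C\psi(t). \tag{14}$$
Grouping the sets by their heads in $G^*$ gives
$$y^*=\kappa(\mathrm{Fa}(w)\setminus Q)+\sum_{c\notin Q:\ w\to c}\big[\kappa(\mathrm{Fa}(c)\setminus Q)-\kappa(\mathrm{Pa}(c)\setminus Q)\big].$$
Among $w$ and the children in this sum, let $c$ be the topologically last with $x\in\mathrm{Fa}(c)$. Apart from $\kappa(\mathrm{Fa}(c)\setminus Q)$, every term contributing to $y^*_x$ involves only vertices before $c$. Those terms do not depend on the weights into $c$. So Lemma 2 gives (14).

**Case 1: $|M|>L$.** An accepted $y$ vanishes on at least $|M|-L\ge|M|/(L+1)$ vertices of $M\setminus\{w\}$. By (13), at least half of these vertices have $|y^*_x|\le C\tau$.

Take the exceptional event to be that at least $|M|/(2L+2)$ vertices of $M\setminus\{w\}$ satisfy this inequality. By (14) and Markov's inequality, it has probability at most $C\psi(\tau)$. Outside it, the learner is silent.

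**Case 2: $|M|\le L$.** Now $\|y^*\|_1\le C$, so $y^*$ satisfies step 2 when $K_1$ is large. By (13), we can choose $K_2$ so that every accepted $y$ has $\|y-y^*\|_1\le K_2\tau$.

By (14), outside an event of probability $C\psi(\tau)$, we have $|y^*_x|>2K_2\tau$ for all $x\in M\setminus\{w\}$. Then $N=M$.

The true family is therefore among those tested. For large $K_3$ it passes step 4(a). It passes step 4(b) by Lemma 3 and step 4(d) by Lemma 7.

Given $N=M$, there are at most $2^{2^L}$ candidate families. Neither they nor the stars built from them depend on the weights or the data. Passing step 4(a) implies (8). By Lemma 8, outside a further event of probability $C\psi(\tau)$, every passing family contains $\mathcal C^*_w$. The smallest passing family is then $\mathcal C^*_w$. ∎

### A.3 Deferred Proofs from Section 4

**Proof of Theorem 1.** Each vertex adds at most $2^L$ sets to those it receives, and $|\mathcal C^*|\le2^dp$. So the error is always at most $Cp$, and we may assume that $\lambda$ is small.

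Given the weights, each $X_v$ is sub-Gaussian with variance proxy $R^3$. For large $K_0$, Bernstein's inequality and a union bound show that $\hat\Sigma$ is within $\lambda$ of $\Sigma$ on $S_w$, except with probability $1/n$.

*The ideal run.* Run Algorithm 2 with the following rule in place of `Local`. A silent vertex $w$ takes $Q$ to be its neighbors in the greedy basis, and announces $\mathcal C^*_w$ exactly when $|M(w,Q)|\le L$. This run depends only on $G^*$, and the list of $w$ is always $\mathcal L(w,Q)$.

Let $A_r$ be the set of vertices silent after $r$ ideal rounds. In the next round every offered pair is a true edge. The edges whose heads lie outside $A_r$ can all be assigned to their heads. By Lemma 5, the basis therefore omits at most $d|A_r|$ true edges.

The set $M(w,Q)$ is covered by $\mathrm{Fa}(w)$ and the families of the children of $w$ outside $Q$. So a vertex that remains silent has at least $L/(d+1)=dg$ children outside $Q$. Each such child gives an omitted edge with tail $w$. Hence $|A_{r+1}|\le|A_r|/g$, and
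$$|A_r|\le pg^{-r},\qquad A_{r_{\max}}=\emptyset. \tag{15}$$

*The actual run.* Let $F_r$ be the set of vertices whose behavior differs between the two runs during the first $r$ rounds. Let $B$ and $B^*$ be the actual and ideal bases in round $r+1$. Withdrawing the offers of $F_r$ produces the same basis $B_0$ in both runs. By Lemma 5, at most $2d|F_r|$ pairs lie in $(B\cup B^*)\setminus B_0$.

Each of these pairs has at most one endpoint that is silent in both runs. Any other vertex $w$ that is silent in both runs meets only pairs of $B_0$. Those pairs are offered by vertices outside $F_r$, so $w$ receives exactly its ideal list. By Lemma 4, such a vertex can enter $F_{r+1}$ for only three reasons.

1. The set $S_w$ does not contain $\bigcup\mathcal C^*_w$. This requires a missing edge into $w$ or into a child of $w$. So it affects at most $(d+1)m$ vertices.
2. The sample covariance is inaccurate on $S_w$. This has probability at most $1/n$.
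3. The exceptional event for $w$ and its ideal set $Q$ occurs. This $Q$ is deterministic, and $\tau\le|\mathcal C^*_w|\lambda$. So the probability is at most $C|\mathcal C^*_w|\psi(\lambda)$.

We have $\sum_w|\mathcal C^*_w|\le(d+1)2^dp$. Writing $\eta=\psi(\lambda)+m/p$, we obtain
$$\mathbb E|F_{r+1}|\le(2d+1)\,\mathbb E|F_r|+Cp\eta.$$
Since $F_0=\emptyset$, it follows that
$$\mathbb E|F_r|\le C(2d+1)^rp\eta. \tag{16}$$

*The final error.* Fix any $r\le r_{\max}$. Every vertex $w$ outside $F_r\cup A_r$ has announced $\mathcal C^*_w$. So each missing set has its head in $F_r\cup A_r$, and each false set was first introduced by a vertex in $F_r\cup A_r$. Thus
$$|\hat{\mathcal C}\triangle\mathcal C^*|\le(2^d+2^L)(|F_r|+|A_r|).$$

We may assume $\eta<1$. Choose $r=\min(r_{\max},\lceil\log_g(1/\eta)\rceil)$. By (15), $|A_r|\le p\eta$. By the choice of $g$, $(2d+1)^r\le(2d+1)\eta^{-\varepsilon/2}$. So (16) bounds the expected error by $Cp\eta^{1-\varepsilon/2}$. Absorbing the logarithm in $\psi$ into the remaining $\varepsilon/2$ proves (i).

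For (ii), neither the ideal run nor the exceptional events depend on $G$. Replace reason 2 by the event that some entry of the full matrix $\hat\Sigma$ is inaccurate, and take the expectation of $m$ in reason 1. The rest is unchanged.

For (iii), reason 1 does not occur. If reasons 2 and 3 occur in no round of the ideal run, the two runs coincide, and the output is exact by (15). The probability of the complement is at most $Cr_{\max}\,p\,\psi(\lambda)$, which is at most $Cp\log^{5/2}(pn)/\sqrt n$. ∎

**Proof of Theorem 2.** A graph without isolated vertices has a spanning forest in which each component is a center joined to one or more leaves. There are at least $p/2$ leaves. Include each edge from a center to a leaf independently with probability $1/2$.

Condition on the data at the centers. The problems at different leaves are then independent. Call a leaf *good* if the data column $x$ of its center has $\|x\|_2^2\le2n$.

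For a good leaf with weight $|\beta|\le n^{-1/2}$, Pinsker's inequality bounds the total variation distance between the laws with and without its edge by $|\beta|\|x\|_2/2\le1/\sqrt2$. Such a weight has probability $n^{-1/2}$. So every decision about this edge is wrong with probability at least
$$\tfrac12\big(1-1/\sqrt2\big)n^{-1/2}\ge\frac1{7\sqrt n}.$$

Each leaf is good with probability at least $1/2$, which gives the first claim.

By Chebyshev's inequality, a leaf fails to be good with probability at most $2/n$. So at least $p/4$ leaves are good, except with probability $4/n$. In that case, independence bounds the probability of deciding every edge correctly by $(1-1/(7\sqrt n))^{p/4}$. ∎

### A.4 Deferred Proofs from Section 6

Call the hubs $a$ and $b$, and their common children $c_1,\dots,c_k$, where $k=p-2$. Let $\alpha_i$ and $\gamma_i$ be the weights of $a\to c_i$ and $b\to c_i$.

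**Proof of Proposition 1.** A direct computation gives
$$\mathrm{Cov}(X_a,X_{c_i}\mid X_{c_j})=\frac{\alpha_i(1+\gamma_j^2)-\gamma_i\alpha_j\gamma_j}{1+\alpha_j^2+\gamma_j^2},\qquad \mathrm{Var}(X_a\mid X_{c_j})=\frac{1+\gamma_j^2}{1+\alpha_j^2+\gamma_j^2}.$$
Also $\mathrm{Var}(X_{c_i}\mid X_{c_j})\ge1$. So the partial correlation $\rho$ satisfies $|\rho|\le|\alpha_i(1+\gamma_j^2)-\gamma_i\alpha_j\gamma_j|$.

Fix $i$. With constant probability, $\alpha_i\in[1/16,1/8]$ and $\gamma_i\in[1/2,1]$. For $\gamma_j\in[1/2,1]$, the bound then vanishes at some value of $\alpha_j$ in $[1/8,5/8]$, and its slope in $\alpha_j$ is at most one. So each $j\ne i$ independently gives $|\rho|\le n^{-1/2}$ with probability at least $1/(4\sqrt n)$. Since $p\ge\sqrt n$, some $j$ does so with constant probability.

Fix such a $j$ as a function of the weights. The variable $\sqrt n(\hat\rho-\rho)$ is asymptotically standard normal, uniformly over $|\rho|\le n^{-1/2}$. So $|\hat\rho|\le n^{-1/2}$ with probability at least $1/3$ for large $n$. Each edge $a\to c_i$ is therefore discarded with probability $\Omega(1)$. ∎

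**Proof of Proposition 2.** We compare two priors.

- Under the first, the graph also has the edge $a\to b$, with weight $\beta$. All weights are uniform on $[-1,1]$, and all noise variances are uniform on $[4,5]$.
- Under the second, an index $J$ is chosen uniformly, and the triangle on $a,b,c_J$ is replaced by the path $a\to c_J\to b$. The two weights and three variances of this path are uniform on a fixed box, specified below. The other children are as before.

Conditionally on the graph and the variances, both priors satisfy our assumptions with absolute constants.

In the first model, $X_a$ and $X_b$ are independent given $X_{c_i}$ exactly when $\alpha_i$ equals $\alpha_i^\circ=\beta\sigma_{c_i}^2/(\sigma_b^2\gamma_i)$. Call $i$ *close* if
$$\beta\in[0,1/8],\qquad \gamma_i\in[1/2,1],\qquad 0\le\alpha_i-\alpha_i^\circ\le1/(2k).$$
Given $\sigma_b^2$ and $\beta\in[0,1/8]$, the indices are close independently, each with probability $1/(16k)$. So some index is close with probability $\Omega(1)$.

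On this event, let $J$ be the first close index, and replace $\alpha_J$ by $\alpha^\circ_J$. The result is a path model. Its five parameters are a diffeomorphic image of $(\sigma_a^2,\beta,\sigma_b^2,\gamma_J,\sigma_{c_J}^2)$. They range over a fixed compact set on which the variances are at least one. Choose the box to contain this set, with variances at least one.

The window for $\alpha_J$ has width $O(1/k)$, and the second prior gives each index mass $1/k$. So the image of the first prior under this replacement has density $O(1)$ with respect to the second prior.

The laws of $n$ samples before and after the replacement have Kullback–Leibler divergence $O(n/k^2)=O(1)$. The two error probabilities of any test between them sum to at least $\frac12e^{-\mathrm{KL}}$, by the Bretagnolle–Huber inequality. Integrating shows that every test between the two priors errs with probability $\Omega(1)$.

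The first prior has no unshielded colliders, and the second has $p-3$. An estimator yields a test by comparing the number of colliders it reports with $(p-3)/2$. Whenever that test is wrong, the estimator has made at least $(p-3)/2$ errors. ∎

## B Computational Complexity of the Divide-and-Conquer Method

Step 2 of `Local` can be solved by one linear program for each of at most $s^L$ supports. Step 4 tests boundedly many families, each in time polynomial in $s$. The merge is a bipartite matching computation on the offered pairs. So the total time is polynomial for fixed $d$ and $\varepsilon$.

The search over supports can be avoided if $\sum_u|\beta_{uv}|\le\rho<1$ for every $v$. Constants may now depend on $\rho$. Following Candès & Tao (2007), minimize $\|y\|_1$ subject to $\|\hat\Sigma y-b\|_\infty\le K\tau$. Choose $K$ so that $y^*$ is feasible when $|M|\le L$. Keep coordinate $w$ and the $L-1$ largest other coordinates of the minimizer, and apply the tests of step 2 to this single vector.

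Only Case 2 of Lemma 4 needs checking. Let $z$ be the minimizer minus $y^*$. Then $\|z_{V\setminus M}\|_1\le\|z_M\|_1$ and $z^\top\Sigma z\le C\tau\|z\|_1$. Define $\theta$ and $t_{uv}$ as in the proof of Lemma 1, with $M$ in place of $S$. For $u\in M$,
$$\theta_u=z_u+\sum_{v\in M}t_{uv}\theta_v+\sum_{v\notin M}t_{uv}z_v.$$
Induction along a topological order gives $\sum_{u\in M}|t_{uv}|\le\rho$ for every $v$. Hence
$$\|z_M\|_1\le2\sqrt{L\,z^\top\Sigma z}+\rho\|z_{V\setminus M}\|_1.$$
Combining the three inequalities gives $\|z\|_1=O(\tau)$. The truncated vector is then also within $O(\tau)$ of $y^*$, so it passes step 2 for large $K_1$. In this case the exponent of the running time does not depend on $d$ or $\varepsilon$.
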